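\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{^{\intercal}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hU}{\widehat{U}}

\begin{document}
\title{Sequential Sensing with a Sketched Model:\\ Sharp Power Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much measurement power it takes to learn the covariance matrix that initializes Info-Greedy Sensing. For a low-rank Gaussian signal in dimension $n$, the sketching guarantee of Song, Xie and Pokutta calls for power of order $n^{9/2}$. We prove a lower bound for all adaptive schemes, even with unlimited training signals, and construct a scheme that matches it, leading constant included. At fixed rank and accuracy, with unlimited training signals, the answer is of order $n^2/\ln n$. Non-adaptive schemes need order $n^2$. We also find the exact high-precision trade-off between the power spent on sketching and the power then needed to recover a new signal. At fixed rank it has a threshold at $n^2/(4\ln n)$ times the ideal sensing power. Below the threshold, recovery costs the same order of power as with no model at all. Above it, Info-Greedy Sensing is within a constant factor of ideal.
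\end{abstract}

\section{Introduction}

A signal that is known to lie in a low-dimensional subspace can be measured with very little power. Info-Greedy Sensing \cite{BPX} does this for Gaussian signals by following the leading eigenvectors of the covariance matrix $\Sigma$. Song, Xie and Pokutta \cite{SXP,SXP2} bounded the additional power it needs when $\Sigma$ is replaced by an estimate $\hS$. Building on \cite{CCG}, they also obtained such an estimate by \emph{covariance sketching}, in which the same noisy sensor is applied to training signals. Sketching consumes power too. If $\Sigma\in\RR^{n\times n}$ has $s$ non-zero eigenvalues equal to $\lambda$ and the noise variance is $\sigma^2$, then \cite[Theorem 3]{SXP} guarantees $\|\hS-\Sigma\|\le\delta$ using $\Omega(ns)$ sketching vectors of squared norm about $n$, $\Omega(n^{5/2}s\lambda^2/\delta^2)$ signals and $\Omega(\sigma^2/\delta)$ repetitions. The total power is
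\begin{equation}\label{eq:old}
\Omega\big(n^{9/2}s^2\lambda^2\sigma^2/\delta^3\big).
\end{equation}
That paper gives no converse for the sketching power or for the additional sensing power.

Other related work falls into three groups. (1) Minimax rates for estimating covariances and subspaces from compressed samples are studied in \cite{AKS,SAR,YW}. These papers fix the number of measurements per sample, so power cannot be moved from one sample to another. (2) Lower bounds for adaptive sensing under a power budget are known for a single sparse signal \cite{ACD,Castro}. (3) In regression, querying the responses whose Gaussian covariates are extreme gains a factor logarithmic in the size of the pool. See Riquelme, Johari and Zhang \cite{RJZ}, Wang, Yang and Stufken \cite{WYS}, and Hadar and Shayevitz \cite{HS}. The third group is closest to our construction, whose selection step is the thresholding rule of \cite{RJZ,HS}. In those works the covariates are observed for free. Here they are latent coordinates in an unknown subspace, and every look at them costs power. A converse must therefore handle arbitrarily many, arbitrarily weak looks, and a union bound over the pool does not suffice.

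In this paper we establish (1) the minimum sketching power needed for $\|\hS-\Sigma\|\le\delta$, with its leading constant and a strong converse; (2) the corresponding constant for non-adaptive sketches, and hence the exact gain from adaptivity; and (3) the best precision for a new signal as a function of the sketching power and the sensing power, which gives a lower bound on the additional power caused by mismatch. The main tool is an inequality that limits how strongly any scheme can concentrate its power on rare signals.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The chi-squared law with $d$ degrees of freedom has distribution function $\Psi_d$ and quantile function $\chi^2_d$. The variables $X,X'$ are independent and chi-squared with $s$ degrees of freedom. A standard Gaussian vector or matrix has i.i.d.\ $\mathcal N(0,1)$ entries. Limits are as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed. ``Whp'' means with probability tending to one, and $o_P,O_P$ denote orders in probability.

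\section{Problem setup}

The unknown covariance matrix belongs to
\[
\mathcal C=\{\Sigma\in\RR^{n\times n}:\ \Sigma\succeq0,\ \operatorname{rank}(\Sigma)\le s,\ \|\Sigma\|\le\lambda\}.
\]
The parameters $s,\lambda,\sigma$ are known, and we assume throughout that $s=o(n/\ln n)$. The training signals $x_1,\dots,x_N$ are i.i.d.\ $\mathcal N(0,\Sigma)$, where $N=\infty$ is allowed. At step $t$, a \emph{sketching scheme} chooses an index $j_t$ and a vector $a_t\in\RR^n$, and observes
\[
y_t=a_t\T x_{j_t}+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2)\ \text{independent}.
\]
The choices may depend on earlier outcomes and on a random seed. If they depend on the seed only, as in \cite{SXP}, the scheme is \emph{non-adaptive}. The scheme may use any prescribed finite number of steps. It has \emph{power} $P$ if $\sum_t\|a_t\|^2\le P$ on every run. Its estimate $\hS$ may be any symmetric matrix.

After sketching has ended, an independent signal $x_0\sim\mathcal N(0,\Sigma)$ arrives. A \emph{sensing scheme} measures $x_0$ adaptively with power $Q$ and returns $\hat x$. It may use all the sketching data. As in \cite{SXP}, precision $\varepsilon$ at confidence level $p$ means $\PP\{\|\hat x-x_0\|\le\varepsilon\}\ge p$.

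Info-Greedy Sensing with stopping level $\tau$ measures along each eigenvector of the assumed covariance whose eigenvalue $\hat\lambda$ exceeds $\tau$. It uses power $\sigma^2(1/\tau-1/\hat\lambda)$ there, and returns the assumed posterior mean. When $\Sigma$ is known, $\tau=\varepsilon^2/\chi_s^2(p)$ gives the required precision. (The level in \cite{SXP} is the more conservative $\varepsilon^2/\chi_n^2(p)$.) If all $s$ eigenvalues are much larger than $\tau$, the power used is asymptotic to
\[
P_{\rm ideal}=s\sigma^2/\tau,\qquad \tau=\varepsilon^2/\chi_s^2(p).
\]

Our bounds involve the \emph{screening gain} $G(K)$, defined for $K>1$ as the root $G>1$ of
\begin{equation}\label{eq:G}
s\,(G-1-\ln G)=2\ln K .
\end{equation}
Informally, $sG(K)$ is the largest squared norm among $K$ standard Gaussian vectors in $\RR^s$. We have $G(K)\sim(2\ln K)/s$ if $s=o(\ln K)$, and $G(K)\to1$ if $\ln K=o(s)$.

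Algorithm~\ref{alg} realizes this gain. It is written in units where $\lambda=\sigma=1$. To \emph{scan} a signal $x$ with power $\beta$ is to measure each coordinate with power $\beta/n$. This returns $x+\sqrt{n/\beta}\,\zeta$ with $\zeta$ standard Gaussian. The first step is a noisy form of the randomized range finder \cite{HMT}. Appendix~\ref{app:sketch} gives the parameters and the final estimates.

\begin{algorithm}[h]
\caption{Screened covariance sketching}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy parameters $\rho,\rho'$, pool size $K$, slack $\eta$, probe power $h$, calibration size $m$. Put $k=\ln K$, $G=G(K)$, $r=\lceil k^9\rceil$ and $P_0=n^2\rho'/((1-2\eta)G)$.
\STATE Scan $s$ signals, each with power $n^2\rho/k^2$. Let $V\in\RR^{n\times s}$ be an orthonormal basis for the span of the results. To \emph{probe} $x$ is to measure $u=\sqrt h\,V\T x+w\in\RR^s$, at power $sh$.
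\STATE Probe $m$ new signals, and let $\hC$ be the average of $uu\T$.
\STATE Probe $\lceil K^{1-\eta/2}\rceil$ new signals, and put $z=\hC^{-1/2}u$ for each. Scan the first $r$ for which $\|z\|^2\ge(1-\eta)sG$, each with power $P_0/r$. Call these probes $z_i$ and these scans $\check x_i$.
\STATE Put $S=r^{-1}\sum_i z_iz_i\T$. Abort if fewer than $r$ signals passed or if $S\not\succeq(1-2\eta)G\,I$.
\STATE Form $r^{-1}\sum_i\check x_iz_i\T S^{-1}$. To each row add independent Gaussian noise with covariance $I/(n\rho')-(n/P_0)S^{-1}$, and call the result $Y$. \COMMENT{the added noise only simplifies the analysis}
\RETURN $Y$, $V$, $\hC$
\end{algorithmic}
\end{algorithm}

\section{Performance bounds}

\subsection{Power for covariance sketching}

The estimate $\lambda I/2$ has error at most $\lambda/2$ and costs nothing, so only $\delta<\lambda/2$ is of interest. Put $\Delta(\rho)=\sqrt\rho/(1+\rho)$. The \emph{success probability} of a sketching scheme is $\inf_{\Sigma\in\mathcal C}\PP\{\|\hS-\Sigma\|\le\delta\}$.

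\begin{theorem}\label{thm:cov}
Suppose $n^{-c_1}\le\delta/\lambda\le1/2-c_2$ for fixed $c_1,c_2>0$. Define $\rho>1$ by $\Delta(\rho)=\delta/\lambda$, assume $N/(s\rho)\to\infty$, and put
\[
P_{\rm cov}=\frac{\sigma^2n^2\rho}{\lambda\,G(\min\{N,n^2\rho\})}.
\]
Fix $\alpha>0$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, the success probability of every scheme of power $\alpha P_{\rm cov}$ tends to $0$.
\item[(ii)] If $\alpha>1$, some scheme of power $\alpha P_{\rm cov}$ has success probability tending to $1$.
\item[(iii)] Among non-adaptive schemes of power $\alpha\sigma^2n^2\rho/\lambda$, the best success probability is at most $\alpha+o(1)$ if $\alpha<1$, and tends to $1$ if $\alpha>1$.
\end{enumerate}
\end{theorem}

To explain the lower bound, take $\lambda=\sigma=1$ and write $x_j=Ag_j$, with $g_j$ standard Gaussian in $\RR^s$. Let $\beta_j$ be the total power spent on $x_j$. Even an estimator that is told all the $g_j$ afterwards needs $\sum_j\beta_j\|g_j\|^2$ to be about $sn^2\rho$ or more. So a scheme should put its power on signals with large $g_j$. Lemma~\ref{lem:select} shows that every scheme satisfies
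\begin{equation}\label{eq:key}
\sum_j\EE[\beta_j\mid g_j=u]\le P\min\{N,\ 2+P(\|u\|^2+s)\}\qquad\text{for all }u\in\RR^s .
\end{equation}
Thus an infinite pool of signals is worth no more than a pool of size roughly $P$.

\begin{remark}
If $\delta/\lambda\to0$ then $\rho\sim\lambda^2/\delta^2$. For fixed $s$ and $N=\infty$ this gives
\[
P_{\rm cov}\sim\frac{s\,n^2\lambda\sigma^2}{4\delta^2\ln(n\lambda/\delta)},
\]
against $n^2\lambda\sigma^2/\delta^2$ without adaptivity. In general, the order in \eqref{eq:old} can be reduced by a factor $n^{5/2}s^2G\lambda/\delta$ and no further. Adaptivity accounts for exactly the factor $G$, and has no first-order benefit when $s/\ln n\to\infty$.
\end{remark}

\subsection{Additional power for sensing}

A small spectral error is only a means to recovering $x_0$. The next theorem optimizes sketching and sensing together. Let $q_p(\alpha,\gamma)$ be the $p$-quantile of $X/\alpha+X'/\gamma$.

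\begin{theorem}\label{thm:trade}
Fix $p\in(0,1)$ and $\alpha>0$. Suppose $\lambda/\tau\to\infty$ and $N/s\to\infty$, and put
\[
P_{\rm crit}=\frac{n^2}{s\,G(\min\{N,n^2\})}\,P_{\rm ideal}.
\]
Let $\gamma$ be bounded away from zero, with $\gamma=o(n^2/s^2)$. Let $\varepsilon_*$ be the infimum of the precisions that can be guaranteed at confidence level $p$, for all $\Sigma\in\mathcal C$, with sketching power $\alpha P_{\rm crit}$ and sensing power $\gamma P_{\rm ideal}$. Then
\[
\varepsilon_*^2=(1+o(1))\,\tau\,q_p(\alpha,\gamma).
\]
This value is attained asymptotically with Info-Greedy Sensing as the sensing scheme.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, let $P_{\rm mismatch}$ be the infimum of the sensing powers with which precision $\varepsilon$ can be guaranteed at confidence level $p$, given sketching power $\alpha P_{\rm crit}$.
\begin{enumerate}
\item[(i)] If $\alpha<1$, then $P_{\rm mismatch}=\Theta(n^2\sigma^2/\varepsilon^2)=\Theta((n/s)^2P_{\rm ideal})$.
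\item[(ii)] If $\alpha>1$, then $P_{\rm mismatch}=O(P_{\rm ideal})$. If also $s\to\infty$, then
\[
P_{\rm mismatch}=P_{\rm ideal}+\Big(\frac1{\alpha-1}+o(1)\Big)\frac{s\sigma^2}{\tau}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
The additional power in \cite[Theorem 2]{SXP} is at most a constant times $s\sigma^2$ divided by the stopping level. Corollary~\ref{cor} shows that for large $s$ a term of this form is unavoidable after any sketch of power $O(P_{\rm crit})$, and it gives the coefficient. On the other hand, the hypothesis $\delta\le4^{-s-1}\varepsilon^2/\chi_n^2(p)$ of that theorem asks far too much of the sketch. In the range of Theorem~\ref{thm:cov}, meeting it costs order $16^sn^4\lambda\sigma^2/(\varepsilon^4G)$.
\end{remark}

\begin{remark}
For fixed $s$ and $N\ge n^2$,
\[
P_{\rm crit}\sim\frac{n^2}{4\ln n}\,P_{\rm ideal}=o(n^2\sigma^2/\varepsilon^2).
\]
So even if only one signal is to be recovered, it is cheaper by a factor of order $\ln n$ to learn the model from other signals first than to measure that signal alone.
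\end{remark}

\section{Numerical example}

The table gives $G(n^2)$ from \eqref{eq:G}. The pair $n=500$, $s=25$ corresponds to the example in \cite{SXP}.
\begin{center}
\begin{tabular}{c|cccc}
 & $s=1$ & $s=5$ & $s=25$ & $s=100$\\ \hline
$n=500$ & 29.2 & 8.06 & 3.14 & 1.88\\
$n=10^6$ & 60.4 & 14.7 & 4.77 & 2.45
\end{tabular}
\end{center}
These are values of the leading term, and no simulation is involved. The powers of $k$ in Algorithm~\ref{alg} were chosen to keep the proofs short, and we do not claim that it attains these gains at these dimensions.

\section{Discussion}

For a Gaussian prior, the measurement vectors of Info-Greedy Sensing do not depend on the outcomes. Theorem~\ref{thm:trade} shows that this loses nothing to first order, even when the model comes from a sketch. Adaptivity matters earlier, in deciding which training signals to measure well. Our results are asymptotic and assume an exactly low-rank Gaussian model. The proof of \eqref{eq:key} uses only the independence and the first two moments of the $g_j$. It may therefore be useful for heavier-tailed signals and for Gaussian mixtures, where the optimal gain remains to be determined.

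\appendices

\section{Covariance sketching}\label{app:sketch}

From now on $\lambda=\sigma=1$. This amounts to replacing $x$ by $x/\sqrt\lambda$ and $a$ by $a\sqrt\lambda/\sigma$. For Theorem~\ref{thm:cov} put $K=\min\{N,n^2\rho\}$. For Theorem~\ref{thm:trade} put $\rho=1/\tau$ and $K=\min\{N,n^2\}$. In both cases let $k=\ln K$ and $G=G(K)$. Then $k\to\infty$, $k=O(\ln n)$, and the sketching budget is $\alpha n^2\rho/G$.

Fix $\alpha'\in(0,\alpha)$ and put $\rho'=\alpha'\rho$. For Theorem~\ref{thm:cov}, where a scheme is needed only for $\alpha>1$, take $\alpha'>1$. For an $n\times m$ matrix $Y$ and $t\ge1$ define
\[
D_t(Y)=\frac{t(t-1)}{(t+1)^2}\Big(YY\T-\frac m{nt}I\Big)+\frac1{t+1}I .
\]
To prove a limit, it suffices to prove it along a further subsequence of each subsequence. So we may assume that either $k/s\to0$ or $s=O(k)$.

\emph{The plain sketch.} If $k/s\to0$, then $G\to1$ and we use the following non-adaptive scheme. It also serves for Theorem~\ref{thm:cov}(iii), for every $s$. Scan $m\le N$ signals, each with power $n^2\rho'/m$, and divide the results by $\sqrt m$. The total power is $n^2\rho'$, and we obtain
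\begin{equation}\label{eq:plain}
Y=F+Z/\sqrt{n\rho'},\qquad F=[x_1,\dots,x_m]/\sqrt m,
\end{equation}
with $Z$ standard Gaussian and independent of $F$. For Theorem~\ref{thm:cov}, choose $m$ with $s\rho=o(m)$ and $m=o(n\rho)$, and return $\hS=D_{\rho'}(Y)$. For Theorem~\ref{thm:trade}, choose $m$ with $s=o(m)$ and $m=o(n)$, and let $\hU$ consist of the top $s$ left singular vectors of $Y$.

\emph{The screened sketch.} If $s=O(k)$, then $\liminf G>1$. Fix $\eta>0$ so small that $\alpha'<(1-2\eta)\alpha$ and, for large $n$, $(1-2\eta)G\ge1$. Run Algorithm~\ref{alg} in one of three settings.
\begin{enumerate}
\item[(A)] For Theorem~\ref{thm:trade}, take $h=k^{11}\rho$. Let $\hU$ be an orthonormal basis for the range of $Y$.
\item[(B)] For Theorem~\ref{thm:cov} with $\rho\le k^{14}$, take $h=k^{11}\rho$. Return $\hS=D_{\rho'}(Y)$.
\item[(C)] For Theorem~\ref{thm:cov} with $\rho>k^{14}$, take $h=k$. With $\Pi_0=I-VV\T$ and $M=\Pi_0Y\hC^{1/2}/\sqrt h$, return
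\[
\hS=V(\hC-I)V\T/h+MV\T+VM\T .
\]
\end{enumerate}
In (A) take $m=\lceil k^4\rceil$. In (B) and (C) take
\[
m=\Big\lceil\max\big\{k^4,\ s\rho\min\{k,\sqrt{N/(s\rho)}\}\big\}\Big\rceil,
\]
so that $s\rho=o(m)$ and $m=O(\rho k^4)$. In each setting the algorithm uses at most $N$ signals for large $n$.

For Theorem~\ref{thm:trade}, Info-Greedy Sensing is then run with assumed covariance $\hU\hU\T$ and stopping level $1/(1+\gamma\rho)$. It spends power $\gamma\rho$ on each column of $\hU$, and $\gamma P_{\rm ideal}$ in total.

\section{Background}

\begin{lemma}[\cite{DS}]\label{lem:ds}
Let $d\ge m$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times m$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt d$.
\end{lemma}

We use this lemma without comment for singular values of Gaussian matrices. In particular, the sample covariance of $m\ge s$ standard Gaussian vectors in $\RR^s$ is $I+O_P(\sqrt{s/m})$.

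\begin{lemma}[The $\sin2\theta$ theorem \cite{DK}]\label{lem:dk}
Let $\Sigma\succeq0$ have rank $s$ and smallest non-zero eigenvalue $\ell$. Let $\hS$ be symmetric with $\|\hS-\Sigma\|\le\delta<\ell/2$. Then the largest principal angle between the range of $\Sigma$ and the span of the top $s$ eigenvectors of $\hS$ is at most $\frac12\arcsin(2\delta/\ell)$.
\end{lemma}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:chi}
Let $\phi(u)=(u-1-\ln u)/2$, $k=\ln K$ and $G=G(K)$.
\begin{enumerate}
\item[(a)] $sG\le2s+3k$.
\item[(b)] For $u\ge1$, $\PP\{X\ge usG\}\le K^{-u}e^{-s\phi(u)}$ and $G(K^u)\le uG$.
\item[(c)] The function $x\mapsto\ln\PP\{X\ge x\}$ is $1$-Lipschitz on $[1,\infty)$. If $\eta>0$ and $(1-\eta)G\ge1$, then $\PP\{X\ge(1-\eta)sG\}\ge cK^{-(1-\eta)}/(sG)$, for an absolute constant $c>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By definition $s\phi(G)=k$. Part (a) follows from $\phi(1+2\sqrt y+2y)\ge y$ with $y=k/s$. For $u,v\ge1$,
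\begin{equation}\label{eq:phi}
\phi(uv)=\phi(u)+\phi(v)+\tfrac12(u-1)(v-1)\ge\phi(u)+u\phi(v).
\end{equation}
Together with the Chernoff bound $\PP\{X\ge sv\}\le e^{-s\phi(v)}$, this gives (b). The density $f$ of $X$ satisfies $(\ln f)'\ge-1$ on $[1,\infty)$. Hence $\PP\{X\ge x\}\ge f(x)$ there, which is the Lipschitz claim. Stirling's formula gives $f(sv)\ge ce^{-s\phi(v)}/(v\sqrt s)$. For $v=(1-\eta)G$, inequality \eqref{eq:phi} gives $s\phi(v)\le(1-\eta)k$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $\xi$ be a Gaussian vector in $\RR^d$ with any mean. If its inverse covariance has trace at most $db$, then $\PP\{\|\xi\|^2\le t\}\le\Psi_d(bt)$ for all $t$.
\end{lemma}
\begin{proof}
After whitening, the event says that a standard Gaussian vector lies in an ellipsoid. By the inequality of arithmetic and geometric means, this ellipsoid has at most the volume of a ball of radius $\sqrt{bt}$. Among sets of given volume, the centered ball has the largest standard Gaussian measure.
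\end{proof}

\section{Proofs}

Write $\Sigma=AA\T$ with $A\in\RR^{n\times s}$, and $x_j=Ag_j$ with independent standard Gaussian $g_j$. Let $\beta_j$ be the total power spent on $x_j$, and put
\[
W=\sum_{j\ge1}\beta_j\|g_j\|^2 .
\]

\subsection{Lemmas for the lower bounds}

\begin{lemma}\label{lem:select}
Fix $A$ with $\|A\|\le1$. Every sketching scheme of power $P$ satisfies \eqref{eq:key}. Moreover, suppose $K=\min\{N,n^2\rho\}\to\infty$, $G=G(K)$ and $P=O(n^2\rho/G)$. Then for every fixed $\eta>0$ we have $W\le(1+2\eta)sGP$ whp, uniformly in $A$ and in the scheme.
\end{lemma}
\begin{proof}
Fix $j$. Let $\PP_u$ be the joint law of the seed, the $g_i$ with $i\ne j$, and the outcomes, when $g_j=u$. Let $b_j(u)$ be the mean of $\beta_j$ under $\PP_u$. As is usual for adaptive measurements \cite{ACD,Castro}, the chain rule for relative entropy gives
\[
{\rm KL}(\PP_v\|\PP_u)=\tfrac12\,\EE_v\sum_{t:\,j_t=j}\big(a_t\T A(u-v)\big)^2\le\tfrac12\|u-v\|^2\,b_j(v).
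\]
The densities satisfy $f_u\le2f_v+2(\sqrt{f_u}-\sqrt{f_v})^2$ and $\int(\sqrt{f_u}-\sqrt{f_v})^2\le{\rm KL}(\PP_v\|\PP_u)$. Multiply the first inequality by $\beta_j\in[0,P]$ and integrate:
\[
b_j(u)\le b_j(v)\,\big(2+P\|u-v\|^2\big).
\]
Divide by the last factor and average over a standard Gaussian $v$. Jensen's inequality gives
\[
\EE\beta_j\ge\frac{b_j(u)}{2+P(\|u\|^2+s)}.
\]
Now sum over $j$ and use $\sum_j\EE\beta_j\le P$. Together with $b_j(u)\le P$, this proves \eqref{eq:key}.

Let $U_j=\|g_j\|^2/(sG)$ and $U=X/(sG)$. When $U\ge1$ we have $P(X+s)\le2PsGU$, so the minimum in \eqref{eq:key} at $\|u\|^2=X$ is $O(KsU)$. By \eqref{eq:key} and integration of the tail bound in Lemma~\ref{lem:chi}(b),
\begin{align*}
\EE\sum_j\beta_jU_j\mathbf 1\{U_j>1+\eta\}
&\le O(PKs)\,\EE\big[U^2\mathbf 1\{U>1+\eta\}\big]\\
&\le O\big(PK^{-\eta}\,s\,e^{-s\phi(1+\eta)}\big)=o(P).
\end{align*}
By Markov's inequality, these terms contribute at most $\eta P$ to $\sum_j\beta_jU_j$ whp. The other terms contribute at most $(1+\eta)P$.
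\end{proof}

In the lower bounds, $A$ is drawn with i.i.d.\ $\mathcal N(0,\mu/n)$ entries, where $\mu=(1+\sqrt{s/n}+n^{-1/4})^{-2}\to1$. Then whp
\begin{equation}\label{eq:prior}
(1-o(1))I\preceq A\T A\preceq I .
\end{equation}
In particular $AA\T\in\mathcal C$ whp. So the worst-case probability of success exceeds the average under this prior by at most $o(1)$.

Let $\mathcal F$ be generated by the seed, all outcomes and all $g_j$ with $j\ge0$. Put
\[
T=\frac1\mu I+\frac1{n^2}\sum_{j\ge0}\beta_jg_jg_j\T ,
\]
where $\beta_0=0$ if there is no sensing stage.

\begin{lemma}\label{lem:post}
Suppose $\|T\|\le n^{c}$ whp, for a fixed $c$. Let $\Pi$ be an $\mathcal F$-measurable orthogonal projection of rank $d\ge n-s$. Then for every fixed $\eta\in(0,1)$, whp
\[
A\T\Pi A\succeq(1-\eta)\,T^{-1}.
\]
\end{lemma}
\begin{proof}
The choices $(j_t,a_t)$ are functions of the seed and of earlier outcomes. Hence, given $\mathcal F$, the density of $A$ is proportional to
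\[
\exp\Big(-\frac n{2\mu}\|A\|_F^2-\frac12\sum_t(y_t-a_t\T Ag_{j_t})^2\Big).
\]
Condition on $\mathcal F$ and fix a unit vector $e\in\RR^s$. Put $v=T^{1/2}e$ and $u=T^{-1/2}e$, so that $u\T v=u\T Tu=1$. Write $A=\xi u\T+A'$ with $\xi=\Pi Av$. The map $A\mapsto(\xi,A')$ is a linear bijection onto $\operatorname{range}(\Pi)\times\{A':\Pi A'v=0\}$. Given also $A'$, the vector $\xi$ is therefore Gaussian on the range of $\Pi$, and its inverse covariance has trace
\[
\frac{nd}\mu\|u\|^2+\sum_t\|\Pi a_t\|^2(u\T g_{j_t})^2\le n^2\,u\T Tu=n^2 .
\]
Since $d/n\to1$, Lemma~\ref{lem:ball} and the Chernoff bound give, for some $c_\eta>0$,
\[
\PP\big\{\|\Pi AT^{1/2}e\|^2\le1-\eta/2\ \big|\ \mathcal F\big\}\le\Psi_d\big((1-\eta/2)n^2/d\big)\le e^{-c_\eta n}.
\]
Take a union bound over an $n^{-c-1}$-net of the unit sphere, of size $e^{O(s\ln n)}=e^{o(n)}$. Since $\|AT^{1/2}\|\le n^{c/2}$ whp, the bound extends from the net to $\|\Pi AT^{1/2}e\|^2\ge1-\eta$ for all unit $e$.
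\end{proof}

\subsection{Lemmas for the upper bounds}

Here $\Sigma$ is an arbitrary sequence in $\mathcal C$, so all estimates are uniform over $\mathcal C$. Let $\Pi_A$ be the projection onto the range of $A$. The first lemma uses the reduction to $2\times2$ blocks familiar from spiked covariance models \cite{DGJ}.

\begin{lemma}\label{lem:den}
Let $t\ge1$ and $m=o(nt)$. Let $F\in\RR^{n\times m}$ have rank at most $s$ and norm at most $1+o_P(1)$. Let $Y=F+Z/\sqrt{nt}$, with $Z$ standard Gaussian and independent of $F$. Then
\[
\|D_t(Y)-FF\T\|\le(1+o_P(1))\,\Delta(t).
\]
\end{lemma}
\begin{proof}
Condition on $F$, and put $\omega=t(t-1)/(t+1)^2$ and $\kappa=1/(t+1)$. We use the following fact. Suppose $U$ has $d=o(n)$ orthonormal columns and $Z_1$ is $n\times d$ standard Gaussian. Then $Z_1/\sqrt n=U'+o_P(1)$, where $U'$ has orthonormal columns and $U\T U'=0$. Indeed, $\|U\T Z_1\|=O_P(\sqrt d)$, and all singular values of $(I-UU\T)Z_1$ are $(1+o_P(1))\sqrt n$. By passing to subsequences, it suffices to treat two cases.

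Suppose $t\to\infty$. Then $\omega=1-O(1/t)$ and $\kappa=O(1/t)$. Also $\|ZZ\T-mI\|=O_P(n+\sqrt{mn})=o_P(n\sqrt t)$. Write $F=U\Lambda^{1/2}O\T$, where $\Lambda$ is diagonal and $U,O$ have $s$ orthonormal columns. Applying the fact to $ZO$ gives
\[
D_t(Y)-FF\T=t^{-1/2}\big(U\Lambda^{1/2}(U')\T+U'\Lambda^{1/2}U\T+o_P(1)\big).
\]
The norm is $(\|F\|+o_P(1))t^{-1/2}$, and $\Delta(t)\sim t^{-1/2}$.

Suppose $t$ is bounded, so that $m=o(n)$. After a rotation on the right, $F=U\Lambda^{1/2}$, where $U$ now has $m$ orthonormal columns. Then $Y=U\Lambda^{1/2}+U'/\sqrt t+o_P(1)$. Up to $o_P(1)$, the error is the direct sum of a block $\kappa I$ and blocks
\[
E(\ell)=\begin{pmatrix}\kappa+(\omega-1)\ell&\omega\sqrt{\ell/t}\\ \omega\sqrt{\ell/t}&2\Delta^2\end{pmatrix},
\]
one for each diagonal entry $\ell$ of $\Lambda$. Here $\Delta=\Delta(t)$, and we used $\kappa+\omega/t=2\Delta^2$. Since $\kappa\le\Delta\le1/2$, we have $\|E(0)\|\le\Delta$. The matrix $E(1)$ has trace zero and squared norm $4\Delta^4+\omega^2/t=\Delta^2$. The trace and determinant of $\Delta I\pm E(\ell)$ are affine in $\ell$. They are non-negative at $\ell=0$ and $\ell=1$, hence on $[0,1]$. So $\|E(\ell)\|\le\Delta+o(1)$ for $0\le\ell\le1+o(1)$.
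\end{proof}

The remaining lemmas concern Algorithm~\ref{alg} in settings (A)--(C). There $s=O(k)$, and so $sG=O(k)$ by Lemma~\ref{lem:chi}(a).

\begin{lemma}\label{lem:cost}
For large $n$, the algorithm has power at most $\alpha n^2\rho/G$.
\end{lemma}
\begin{proof}
The scans in Step 3 cost at most $P_0$, and $\alpha'/(1-2\eta)<\alpha$. Step 1 costs $sn^2\rho/k^2=o(n^2\rho/G)$. The probes cost $(m+\lceil K^{1-\eta/2}\rceil)sh$. In (A) this is at most $\rho K^{1-\eta/2}k^{O(1)}$, with $K\le n^2$. In (B) and (C) it is at most $(\rho+K^{1-\eta/2})k^{O(1)}$, with $K\le n^2\rho$. In each case it is $o(n^2\rho/k)$, and hence $o(n^2\rho/G)$.
\end{proof}

Condition on Steps 1 and 2. A new signal $x$ and its normalized probe $z$ are then jointly Gaussian. So we can write
\begin{equation}\label{eq:reg}
x=Fz+\xi,\qquad \Sigma=FRF\T+\Omega,
\end{equation}
where $\xi$ is independent of $z$, $R=\Cov(z)$ and $\Omega=\Cov(\xi)\preceq\Sigma$. Let $C=I+hV\T\Sigma V$ be the covariance of a probe. Then
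\begin{equation}\label{eq:cal}
C^{-1/2}\hC C^{-1/2}=I+O_P(\sqrt{s/m}),\qquad R=\hC^{-1/2}C\hC^{-1/2}=I+O_P(\sqrt{s/m}).
\end{equation}
In particular $\|F\|\le1+o_P(1)$.

\begin{lemma}\label{lem:pilot}
Whp $\|\Pi_0\Sigma\Pi_0\|\le k^6/\rho$, where $\Pi_0=I-VV\T$. In settings (A) and (B), also $\|\Omega\|\le1/(k^2\rho)$ whp.
\end{lemma}
\begin{proof}
Step 1 returns $A\Gamma+kZ_0/\sqrt{n\rho}$, with standard Gaussian $\Gamma\in\RR^{s\times s}$ and $Z_0\in\RR^{n\times s}$. So $V$ spans the range of $A+E$, where $E=kZ_0\Gamma^{-1}/\sqrt{n\rho}$. The reciprocal norm of a row of $\Gamma^{-1}$ is the distance from a column of $\Gamma$ to the span of the others, which is distributed as $|\mathcal N(0,1)|$. A union bound gives $\PP\{\|\Gamma^{-1}\|>k^2/2\}\le2s^{3/2}/k^2\to0$. Also $\|Z_0\|\le2\sqrt n$ and $\|\Pi_AZ_0\|\le k$ whp. With $\nu=1/(k\sqrt\rho)$, it follows that whp
\[
\|E\|\le k^4\nu,\qquad\|\Pi_AE\|\le k^5\nu/(2\sqrt n)\le\nu/2 .
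\]
The first claim follows from $\Pi_0A=-\Pi_0E$.

For the second claim, $\Omega=A(I+hA\T VV\T A)^{-1}A\T$, so
\[
\|\Omega\|=\max_{\|v\|=1}\frac{\|Av\|^2}{1+h\|V\T Av\|^2}.
\]
If $\|Av\|\le\nu$, the ratio is at most $\nu^2$. Otherwise, since $(A+E)v$ lies in the range of $V$,
\[
\|V\T Av\|\ge\frac{\langle Av,(A+E)v\rangle}{\|(A+E)v\|}\ge\frac{\|Av\|^2/2}{2k^4\|Av\|}.
\]
The ratio is then at most $16k^8/h=16\nu^2/k\le\nu^2$.
\end{proof}

\begin{lemma}\label{lem:screen}
Whp the algorithm does not abort. It then returns
\[
Y=F+\Xi+Z/\sqrt{n\rho'},
\]
where $Z$ is standard Gaussian and independent of $(F,\Xi)$. We have $\|\Xi\|=o_P(\rho^{-1/2})$ in settings (A) and (B), and $\|\Pi_0\Xi\|=o_P(\rho^{-1/2})$ in setting (C).
\end{lemma}
\begin{proof}
Since $m\ge k^4$, \eqref{eq:cal} gives $\|R-I\|\le k^{-5/4}$ whp. Condition on an outcome of Steps 1 and 2 for which this bound and Lemma~\ref{lem:pilot} hold. Write $z=\sqrt X\,R^{1/2}\theta$, with $\theta$ uniform on the unit sphere and independent of $X$. A signal passes if and only if
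\[
X\ge(1-\eta)sG/(\theta\T R\theta)=(1-\eta)sG+o(1),
\]
where the $o(1)$ is uniform in $\theta$. By Lemma~\ref{lem:chi}(c), the probability of passing given $\theta$ is $(1+o(1))\pi$ uniformly in $\theta$, where $\pi\ge K^{-(1-\eta)}/O(k)$. Since $K^{1-\eta/2}\pi/r\to\infty$, at least $r$ signals pass whp.

Extend the probed signals to an infinite i.i.d.\ sequence. The first $r$ that pass are i.i.d., and their directions $\theta_i$ have density $1+o(1)$ relative to the uniform law. So $r^{-1}\sum_is\theta_i\theta_i\T$ has mean at least $(1-o(1))I$. Its mean squared Frobenius distance from its mean is at most $s^2/r\to0$. Hence $S\succeq(1-\eta-o_P(1))G\,I$, and whp there is no abort.

Selection depends only on the probes. Given the probes, the residuals $\xi_i$ of the selected signals are therefore i.i.d.\ $\mathcal N(0,\Omega)$. Substitute $\check x_i=Fz_i+\xi_i+\sqrt{nr/P_0}\,\zeta_i$ in Step 5. The result is the sum of $F$, the matrix $\Xi=r^{-1}\sum_i\xi_iz_i\T S^{-1}$, and a noise matrix with independent $\mathcal N(0,(n/P_0)S^{-1})$ rows. As $(n/P_0)S^{-1}\preceq I/(n\rho')$, the added noise is well defined and $Y$ has the stated form. Finally $S\succeq I$, so for $\Pi\in\{I,\Pi_0\}$,
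\[
\EE\big[\|\Pi\Xi\|_F^2\ \big|\ \text{probes}\big]=\tr(\Pi\Omega\Pi)\tr(S^{-1})/r\le s^2\|\Pi\Omega\Pi\|/k^9 .
\]
By Lemma~\ref{lem:pilot} and $\Omega\preceq\Sigma$, this is $o(1/\rho)$ in the stated cases.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
\emph{Lower bounds.} Draw $A$ from the prior and fix a small $\eta>0$. In part (i), Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:Wup}
W\le(1+2\eta)\,\alpha sn^2\rho\quad\text{whp}.
\end{equation}
In part (iii) the $\beta_j$ are independent of the $g_j$, so $\EE W\le\alpha sn^2\rho$. In both parts $\tr T=s/\mu+W/n^2$ is polynomially bounded whp, and Lemma~\ref{lem:post} applies.

Let $\Pi$ project onto the orthogonal complement of the top $s$ eigenvectors of $\hS$. The angle $\vartheta=\frac12\arcsin2\delta$ satisfies $\sin^2\vartheta=1/(1+\rho)$, and $\delta$ is bounded away from $1/2$. Combine \eqref{eq:prior} with Lemmas~\ref{lem:dk} and~\ref{lem:post}. Outside an event of probability $o(1)$, the inequality $\|\hS-AA\T\|\le\delta$ implies
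\[
\frac{1+o(1)}{1+\rho}\ge\|\Pi A\|^2\ge(1-\eta)\|T^{-1}\|\ge\frac{1-\eta}{1/\mu+W/(sn^2)} .
\]
Since $\rho\ge1$, this forces $W\ge(1-3\eta)sn^2\rho$. For $\alpha<1$ and small $\eta$ this contradicts \eqref{eq:Wup}, which proves (i). In (iii), Markov's inequality bounds its probability by $\alpha/(1-3\eta)$, and $\eta$ is arbitrary.

\emph{Upper bounds.} Since $\Delta(t)=1/(2\cosh(\frac12\ln t))$, we have $\Delta(\rho')\le\delta/\cosh(\frac12\ln\alpha')$. Also $\Delta(\rho')$ is of order $\rho^{-1/2}$. So it suffices to prove
\begin{equation}\label{eq:goal}
\|\hS-\Sigma\|\le\Delta(\rho')+o_P(\rho^{-1/2}).
\end{equation}
In all cases $\sqrt{s/m}=o(\rho^{-1/2})$.

For the plain sketch \eqref{eq:plain}, $\|FF\T-\Sigma\|=O_P(\sqrt{s/m})$, and Lemma~\ref{lem:den} gives \eqref{eq:goal}. This completes (iii), and proves (ii) when $k/s\to0$.

When $s=O(k)$, Lemma~\ref{lem:cost} bounds the power. In setting (B), equations \eqref{eq:reg} and \eqref{eq:cal} and Lemmas~\ref{lem:pilot} and~\ref{lem:screen} give $(F+\Xi)(F+\Xi)\T=\Sigma+o_P(\rho^{-1/2})$. Applying Lemma~\ref{lem:den} to the $n\times s$ matrix $F+\Xi$ gives \eqref{eq:goal}.

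In setting (C), split $\hS-\Sigma$ into blocks along the range of $V$ and its complement. The diagonal blocks are $(\hC-C)/h$ and $-\Pi_0\Sigma\Pi_0$. The first is $O_P(\sqrt{s/m})$, by \eqref{eq:cal} and $\|C\|\le1+h$. The second has norm at most $k^6/\rho\le\rho^{-1/2}/k$ whp. For the off-diagonal block, the cross-covariance of $x$ and its probe is $\sqrt h\,\Sigma V=FR\hC^{1/2}$. Therefore
\[
M-\Pi_0\Sigma V=\Pi_0\big(F(I-R)+\Xi+Z/\sqrt{n\rho'}\big)\,\hC^{1/2}/\sqrt h .
\]
Since $h\to\infty$, we have $\|\hC/h\|\le1+o_P(1)$. So this block has norm at most $(1+o_P(1))/\sqrt{\rho'}$. A symmetric matrix with zero diagonal blocks has the norm of its off-diagonal block. As $\Delta(\rho')\sim1/\sqrt{\rho'}$ in this setting, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Write $q=q_p(\alpha,\gamma)$. Then $q=\Theta(s)$, and for every fixed $\eta_0\in(0,1)$,
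\begin{equation}\label{eq:quant}
\limsup\PP\Big\{\frac X\alpha+\frac{X'}\gamma\le(1-\eta_0)q\Big\}<p<\liminf\PP\Big\{\frac X\alpha+\frac{X'}\gamma\le(1+\eta_0)q\Big\}.
\end{equation}
To see this, pass to a subsequence on which $1/\gamma$ converges and $s$ is constant or tends to infinity. In the first case the limiting distribution function is continuous and strictly increasing on $(0,\infty)$. In the second case use the law of large numbers.

\emph{Upper bound.} Let $\Pi=I-\hU\hU\T$. We first show that
\begin{equation}\label{eq:leak}
\|\Pi A\|^2=\|\Pi\Sigma\Pi\|\le(1+o_P(1))/\rho' .
\end{equation}
In setting (A) we have $\Pi Y=0$, so $\|\Pi F\|\le\|\Xi\|+\|Z\|/\sqrt{n\rho'}$. Then \eqref{eq:leak} follows from \eqref{eq:reg}, \eqref{eq:cal} and Lemmas~\ref{lem:pilot} and~\ref{lem:screen}.

For the plain sketch, put $E=Z/\sqrt{n\rho'}$, and let $H$ project onto the top $s$ right singular vectors of $Y$. The matrix $F$ has rank at most $s$, and its range lies in that of $A$. So uniformly over unit vectors $v\in\ker H$,
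\[
\|Yv\|\le\|E\|=\frac{1+o_P(1)}{\sqrt{\rho'}},\qquad
\|(I-\Pi_A)Yv\|=\|(I-\Pi_A)Ev\|\ge\frac{1-o_P(1)}{\sqrt{\rho'}}.
\]
Hence $\|\Pi_AYv\|=o_P(\rho^{-1/2})$. Also $\|\Pi_AE\|=o_P(\rho^{-1/2})$, so $\|F(I-H)\|=o_P(\rho^{-1/2})$. Now $F=YH-EH+F(I-H)$ and $\Pi YH=0$, which gives $\|\Pi F\|\le(1+o_P(1))/\sqrt{\rho'}$. Since $FF\T\succeq(1-o_P(1))\Sigma$, we again obtain \eqref{eq:leak}.

Put $\beta=\gamma\rho\to\infty$. Info-Greedy Sensing observes $y=\sqrt\beta\,\hU\T x_0+w$ and returns $\hat x=\sqrt\beta\,\hU y/(1+\beta)$. Thus
\[
\rho\|\hat x-x_0\|^2=\rho\|\Pi Ag_0\|^2+\frac{\rho\,\|\sqrt\beta\,w-\hU\T x_0\|^2}{(1+\beta)^2}
\le\frac{\|g_0\|^2}{\alpha'}+\frac{\|w\|^2}{\gamma}+o_P(s).
\]
Here $g_0$ and $w$ are independent standard Gaussian vectors in $\RR^s$. Since $\alpha'<\alpha$ is arbitrary, \eqref{eq:quant} gives $\varepsilon_*^2\le(1+o(1))\tau q$.

\emph{Lower bound.} Decreasing $\lambda$ shrinks $\mathcal C$ and changes neither the budgets nor $\tau q$. So before normalizing we may replace $\lambda$ by $\min\{\lambda,\tau\ln n\}$. Then $\rho\to\infty$ and $\rho\le\ln n$. By Lemma~\ref{lem:chi}(b), $G(\min\{N,n^2\rho\})\sim G(\min\{N,n^2\})$.

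Draw $A$ from the prior and fix a small $\eta>0$. Lemma~\ref{lem:select} gives $W\le(\alpha+o_P(1))sn^2\rho$. Define
\[
L=\rho\Big(\frac1\mu I+\frac1{n^2}\sum_{j\ge1}\beta_jg_jg_j\T+\eta\rho I\Big)^{-1}.
\]
This matrix depends only on the sketching stage, so it is independent of $g_0$. It satisfies $L\preceq I/\eta$, and $\tr L^{-1}\le(\alpha+2\eta)s$ whp. The sensing stage adds to $T$ a matrix of norm at most $\gamma s\rho\|g_0\|^2/n^2=o_P(\rho)$. Hence $\rho T^{-1}\succeq L$ whp.

Let $A\hat g$ be the orthogonal projection of $\hat x$ onto the range of $A$. Let $\Pi$ now project onto the orthogonal complement of $\hat x$. Then
\[
\|\hat x-x_0\|^2=\|A(\hat g-g_0)\|^2+\|\hat x-A\hat g\|^2\ge\|A(\hat g-g_0)\|^2+\|\Pi A\hat g\|^2 .
\]
Lemma~\ref{lem:post} is a matrix inequality, so it applies to $\hat g$ although $\hat g$ depends on $A$. With \eqref{eq:prior}, it gives whp
\begin{equation}\label{eq:split}
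\rho\|\hat x-x_0\|^2\ge(1-\eta)\big(\rho\|\hat g-g_0\|^2+\hat g\T L\hat g\big).
\end{equation}

It remains to decouple the two terms. Let $\mathcal H$ be generated by $A$, the seed, all outcomes, the $g_j$ with $j\ge1$, and an extra observation $\sqrt{\eta\rho}\,g_0+w'$, where $w'$ is an independent standard Gaussian vector. Both $\hat g$ and $L$ are $\mathcal H$-measurable. Given $\mathcal H$, the vector $g_0$ is Gaussian, with some mean $\bar g$ and with inverse covariance
\[
(1+\eta\rho)I+\sum_{t:\,j_t=0}A\T a_ta_t\T A .
\]
For large $n$ its trace is at most $(\gamma+2\eta)s\rho$ whenever $\|A\|\le1$. Also $\EE\|g_0-\bar g\|^2\le s/(\eta\rho)=o(s)$.

Fix $\eta_0\in(0,1/2)$, and let $\mathcal E$ be the event $\rho\|\hat x-x_0\|^2\le(1-2\eta_0)q$. On $\mathcal E$, \eqref{eq:split} gives $\|\hat g-g_0\|^2=O(s/\rho)=o(s)$. We have $\|L\|\le1/\eta$ and $\|g_0\|^2=O_P(s)$. So $\bar g\T L\bar g=g_0\T Lg_0+o_P(s)$, and on $\mathcal E$ also $\hat g\T L\hat g=\bar g\T L\bar g+o_P(s)$. Put $t_i=(1-2\eta_0)q/(1-\eta)+i\eta s$, and take $X,X'$ independent of everything else. Then
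\begin{align*}
\PP(\mathcal E)&\le\PP\{\rho\|\hat g-g_0\|^2+\bar g\T L\bar g\le t_1\}+o(1)\\
&\le\PP\{X'/(\gamma+2\eta)+\bar g\T L\bar g\le t_1\}+o(1)\\
&\le\PP\{X'/(\gamma+2\eta)+g_0\T Lg_0\le t_2\}+o(1)\\
&\le\PP\{X'/(\gamma+2\eta)+X/(\alpha+2\eta)\le t_2\}+o(1).
\end{align*}
The second line applies Lemma~\ref{lem:ball} to $\sqrt\rho\,(g_0-\hat g)$ given $\mathcal H$. The fourth applies it to $L^{1/2}g_0$ given $L$ and $X'$. For small enough fixed $\eta$, the last event implies $X/\alpha+X'/\gamma\le(1-\eta_0)q$. By \eqref{eq:quant}, $\limsup\PP(\mathcal E)<p$ for every sequence of schemes. Hence $\varepsilon_*^2\ge(1-2\eta_0)\tau q$ for large $n$, and $\eta_0$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Recall that $\varepsilon^2=\tau\chi_s^2(p)$ and $\chi_s^2(p)=\Theta(s)$. So $n^2/\varepsilon^2=\Theta((n/s)^2P_{\rm ideal})$.

(i) Scanning $x_0$ with power $2n^2/\varepsilon^2$ gives precision $\varepsilon$ whp. Conversely, suppose $P_{\rm mismatch}=o(n^2/\varepsilon^2)$ along a subsequence. Then $\gamma=\max\{1,2P_{\rm mismatch}/P_{\rm ideal}\}$ is admissible in Theorem~\ref{thm:trade}, and $\varepsilon_*\le\varepsilon$. This contradicts $q_p(\alpha,\gamma)\ge\chi_s^2(p)/\alpha$.

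(ii) The ratio $q_p(\alpha,\gamma)/\chi_s^2(p)$ decreases in $\gamma$. For fixed $\gamma$ it tends to $1/\alpha+1/\gamma$ as $s\to\infty$. For fixed $s$ it tends to $1/\alpha$ as $\gamma\to\infty$. So some fixed $\gamma$ keeps it below a constant smaller than $1$ for all $s$, and Theorem~\ref{thm:trade} gives $P_{\rm mismatch}=O(P_{\rm ideal})$. If $s\to\infty$, a fixed $\gamma$ suffices when $1/\alpha+1/\gamma<1$ and fails when $1/\alpha+1/\gamma>1$. Therefore $P_{\rm mismatch}/P_{\rm ideal}\to\alpha/(\alpha-1)$.
\end{proof}

\end{document}
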